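# The Optimal Order of Local Lattice Schemes for Finite Horizon Multiobjective Optimal Control Problems (MOC)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigue approximates the Pareto optimal sets of a control problem with $n$ states and $p$ objectives by dynamic programming on a lattice of mesh $h$. The worst-case error of his scheme is at least of order $h^{1/2}$. We determine how much can be gained by changing the nodes, the transitions and the rounding. We consider all deterministic schemes with fixed nodes and no interpolation whose transitions have length at most $\epsilon$ and depend only on the data within distance $\epsilon$. Suppose that such a scheme has costs in $h\mathbf Z^p$ and accuracy $\delta\ge h$, at every node and for every problem in a fixed Lipschitz class. For small $\epsilon$ and $\delta$, we prove that it needs at least $\delta^{o(1)}\epsilon^{-1}\rho^{-n}\max\{1,h/\rho\}^p$ nodes, where $\rho=\delta\max\{\epsilon,\delta\}$. A matching scheme is given for $\delta\le\epsilon$. On Guigue's lattice, the best order in $h$ for $\max\{\epsilon,\delta\}$ is therefore $(n+p+1)/(2n+2p+1)$. It is $1/2$ if the time step is fixed and comparable to $\epsilon$.

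## 1. Introduction

Trajectory planning with several criteria calls for the whole set of Pareto optimal costs, and this set must usually be computed numerically. Guigue [8] does so without any convexity assumption, using the viability algorithm of Cardaliaguet, Quincampoix and Saint-Pierre [4]. Time, state and cost are placed on a lattice of mesh $h$, and a multiobjective dynamic programming equation with time step $\tau$ is solved. Convergence of the epigraphs is proved when $\tau\to0$ and $h/\tau\to0$. The computations use $h=\tau^2$, so every lattice direction is far finer than the accuracy obtained. It is natural to ask whether a better choice of transitions, or a better rounding rule, would remove this expense.

Upper bounds of the form $\tau+h/\tau$ are known for Euler schemes on grids; see Beyn and Rieger [3]. It is also known that a graph with a fixed stencil need not reproduce the continuous problem [14]. Both facts concern particular constructions. The lower bounds of Chow and Tsitsiklis [5] apply to all algorithms, but count evaluations of the data in stochastic control. Recent fast algorithms for bicriteria paths [1, 2] take the graph as given, and the methods of [7, 12, 13] go through Hamilton–Jacobi equations. We know of no earlier lower bound that covers all choices of transitions and rounding in a recursion such as that of [8].

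In this paper, we prove such a bound for *local schemes*. Their nodes are fixed in advance, but need not form a lattice. The transitions from a node have length at most $\epsilon$ and costs in $h\mathbf Z^p$, and may be any deterministic function of the node and of the data within distance $\epsilon$. In particular, a scheme may dither its roundings or hide information in the last digits of its nodes. We show that accuracy $\delta\ge h$, at all nodes and on a fixed Lipschitz class, requires

$$
N\ \ge\ e^{-C\sqrt{\log(1/\delta)}}\;\epsilon^{-1}\rho^{-n}\max\{1,h/\rho\}^p,\qquad \rho=\delta\max\{\epsilon,\delta\},
$$

nodes when $\epsilon$ and $\delta$ are small. For $\delta\le\epsilon$, the bound is attained apart from its first factor. With $\epsilon=\delta$, it gives $\delta^{-(2n+1)+o(1)}$ nodes even for real costs and one objective.

On the lattice of [8], it follows that the best order for $\max\{\epsilon,\delta\}$ is $(n+p+1)/(2n+2p+1)$. The order $1/2$ can thus be beaten, but not with a fixed time step comparable to $\epsilon$.

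The proof has two steps. We first show that an accurate scheme assigns to its nodes points of $\mathbf R^{n+p}$ that can follow any sequence of small increments, with little total error. This step uses the splicing of computations from automata theory [9] and the node potentials of shortest path theory [10]. We then show by a multiscale entropy argument that these points must be numerous. The matching scheme carries its rounding errors forward, as in compensated summation [11].

The problem is set out in §2 and local schemes are defined in §3. The two steps are carried out in §4 and §5 and combined in §6. The matching scheme and the optimal orders are given in §7. An example with unrestricted rounding is treated in §8, and §9 concludes.

## 2. The multiobjective optimal control problem

We use the supremum norm, with closed unit ball $\mathbf B$, and compare vectors componentwise. We put $d=n+p$. The letters $c$ and $C$ denote positive constants depending only on $n$ and $p$.

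Let $U$ be a nonempty compact control set. The dynamics and the cost are

$$
\dot x(s)=f(x(s),u(s)),\quad x(t)=x,\qquad J=\int_t^1L(x(s),u(s))\,ds\in\mathbf R^p,
$$

with $u(\cdot)$ measurable. The class $\mathcal P$ consists of the problems for which $f$ and $L$ are continuous, bounded by $2$, and $2$-Lipschitz in $x\in\mathbf R^n$. The subclass $\mathcal P_0$ consists of those for which $f$ and $L$ do not depend on $u$.

Let $Y(t,x)$ be the set of possible costs, and let $\mathcal E(S)$ be the set of Pareto optimal elements of $S$. The set-valued return function is

$$
V(t,x)=\mathcal E(\operatorname{cl}Y(t,x)).
$$

For problems in $\mathcal P_0$ it has a single element, which we also write $V(t,x)$. Every nonempty compact set $S$ satisfies $S+\mathbf R^p_+=\mathcal E(S)+\mathbf R^p_+$; see [8, §3].

We measure errors by $e(S,S')$, the Hausdorff distance between $S+\mathbf R^p_+$ and $S'+\mathbf R^p_+$. This corresponds to the epigraph convergence proved in [8]. Since $e(S,S')$ is at most the Hausdorff distance between $S$ and $S'$, our lower bounds also hold for the error measure used in the tables of [8].

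## 3. Local schemes

When $h=0$, the symbol $h\mathbf Z^p$ stands for $\mathbf R^p$.

**Definition 3.1.** A *local scheme* with *reach* $\epsilon$ and *cost mesh* $h\ge0$ consists of the following.

1. A locally finite set $G\subset[0,1]\times\mathbf R^n$ of nodes, with finitely many distinct times. Some nodes with $t\ge1-\epsilon$ are declared terminal. These choices do not depend on the problem.
2. For each problem and each nonterminal node $v=(t,x)$, a nonempty finite set of transitions $(v',\ell)$, where $v'=(t',x')\in G$ and
$$t<t'\le t+\epsilon,\qquad \|x'-x\|\le\epsilon,\qquad \ell\in h\mathbf Z^p.$$
This set depends only on $v$ and on the restriction of $(f,L)$ to $(x+\epsilon\mathbf B)\times U$.
3. For each problem and each terminal node $v$, a nonempty finite set $\widehat V(v)\subset\mathbf R^p$.

At the nonterminal nodes, the approximate return function is defined by

$$
\widehat V(v)=\mathcal E\Big(\bigcup_{(v',\ell)}\big(\ell+\widehat V(v')\big)\Big).\tag{3.1}
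$$

**Definition 3.2.** The scheme has *accuracy* $\delta$ on a class of problems if

- every point of $\{0\}\times[-2,2]^n$ is within $\delta$ of a node, and
- $e(\widehat V(v),V(v))\le\delta$ for every problem in the class and every node $v$ in $[0,1]\times[-2,2]^n$.

The number of nodes in this box is denoted by $N$.

**Remark 3.1.** Algorithm 2 of [8], restricted to times in $[0,1]$, is a local scheme whose reach is a constant multiple of its time step $\tau$. It enlarges each cost by $\alpha=2h+\tau hK+\tau^2KM$, where $K$ and $M$ are the Lipschitz constant and the bound for the class. When $L=0$, each of its roughly $1/\tau$ steps can therefore lower the cost by $\alpha/2$. Its error is thus at least $c(\tau+h/\tau)\ge c\,h^{1/2}$. The simplified version run in [8, §8] is also local, and all its transitions have the same duration.

## 4. Structure of an accurate scheme

In this section, we fix a local scheme with reach $\epsilon$, cost mesh $h\le\delta$, and accuracy $\delta$ on $\mathcal P_0$. We also fix an integer $k\ge1$, put

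$$
b=\frac1{8k},\qquad \kappa=2^{-10},\qquad \lambda=4/\kappa,
$$

and assume that

$$
b\ge8\epsilon,\qquad b\ge40\lambda\delta.\tag{4.1}
$$

### 4.1. A family of problems

Write $x=(x_1,x_\perp)$ and $\pi(t,x)=(t-x_1,x_\perp)\in\mathbf R^n$. A vector $a\in\mathbf R^d$ is split as $(a^t,a^\perp,a^z)\in\mathbf R\times\mathbf R^{n-1}\times\mathbf R^p$, and we put $a^\pi=(a^t,a^\perp)$.

An *input* is a sequence $a_1,\dots,a_k\in\mathbf R^d$ with $\|a_j\|\le b^2/100$. Let $\psi_j$ be the symmetric tent function of integral $1$ supported on $[(j-\frac34)b,(j-\frac14)b]$. Put

$$
a(s)=\sum_j a_j\psi_j(s),\qquad A(s)=\int_{-\infty}^s a.
$$

Then $a$ is supported in $[0,1/8]$, is bounded by $b/25$, and is $0.16$-Lipschitz. Any two values of $A$ differ by at most $kb^2/100=b/800$.

Let $\chi$ be the tent function on $[\frac12,\frac58]$ with slopes $\pm\frac14$; its integral is $\kappa$. Define

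$$
g_1(x)=-8\kappa\min\{(x_1-\tfrac12)_+,\tfrac18\},\qquad
g_i(x)=\chi(x_1)\max\{-2,\min\{x_i,2\}\}\quad(2\le i\le n).
$$

A *test* $g$ is one of the functions $0,\pm g_1,\dots,\pm g_n$. Each test is $1$-Lipschitz, is bounded by $1$, and vanishes for $x_1\le\frac12$. An input and a test define a problem in $\mathcal P_0$ by

$$
f(x)=\frac{(1,a^\perp(x_1))}{1+a^t(x_1)},\qquad
L(x)=\frac{a^z(x_1)}{1+a^t(x_1)}+g(x)\mathbf e_1 .
$$

Along a trajectory, $\pi-A^\pi(x_1)$ is constant, and the first term of $L$ integrates to the increment of $A^z(x_1)$. Consider the region

$$
\Omega=\{(t,x):\ t\ge0,\ |x_1|\le\tfrac14,\ t-x_1\le\tfrac14,\ \|x_\perp\|\le1\}.
$$

Its nodes are nonterminal and lie in the box of Definition 3.2. By locality, their transitions do not depend on the test.

A trajectory from $v=(t,x)\in\Omega$ ends with $\pi$ equal to

$$
\omega(v)=\pi(v)+A^\pi(1)-A^\pi(x_1).
$$

Its final first coordinate is $1-\omega_1(v)\ge\frac58$, so it crosses the support of $\chi$, with unit speed. The integral of $g_i$ along it is therefore $\kappa\omega_i(v)+\gamma_i$, where $\gamma_1=-7\kappa/16$ and $\gamma_i=0$ otherwise. Hence, for the test $\pm g_i$,

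$$
V(v)=A^z(1)-A^z(x_1)\pm(\kappa\omega_i(v)+\gamma_i)\mathbf e_1.\tag{4.2}
$$

For the test $0$, the last term is absent.

### 4.2. Paths of the scheme

Fix an input. A *path* is a sequence of transitions all of whose nodes lie in $\Omega$. If it leads from $v=(t,x)$ to $v'=(t',x')$ with total cost $\ell$, its *defect* is

$$
D=\big(\pi(v')-\pi(v),\,\ell\big)-\big(A(x_1')-A(x_1)\big)\in\mathbf R^d.
$$

Defects add when paths are concatenated.

**Proposition 4.1.** *Every path satisfies*

$$
D^z\ge-2\delta\mathbf 1,\qquad D^z_1\ge\kappa\|D^\pi\|-2\delta.
$$

*Proof.* Fix a test. Some $z'\in\widehat V(v')$ satisfies $z'\le V(v')+\delta\mathbf 1$. By (3.1), $\ell+z'\in\widehat V(v)+\mathbf R^p_+$, so $\ell+z'\ge V(v)-\delta\mathbf 1$. Thus

$$
\ell+V(v')-V(v)\ge-2\delta\mathbf 1.
$$

By (4.2), the left side is $D^z$ for the test $0$ and $D^z\pm\kappa D^\pi_i\mathbf e_1$ for the test $\pm g_i$. The same path is available for every test, and the result follows. ∎

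**Proposition 4.2.** *For every input and every $w\in[\frac1{32},\frac1{16}]^n$, there is a path with the following properties.*

1. *It starts at a node $v_0$ with $\|\pi(v_0)-w\|\le2\delta$ and $x_1<-\frac1{64}$, and ends at a node with $x_1\ge\frac18+\frac b{16}$.*
2. *Each of its initial parts has $\|D\|\le\lambda\delta$.*
3. *Along it, $x_1$ never falls more than $b/16$ below an earlier value.*

*Proof.* Use the test $0$. Let $v_0$ be a node within $\delta$ of $(0,(-w_1,w_2,\dots,w_n))$. Choose $z_0\in\widehat V(v_0)$ with $z_0\le V(v_0)+\delta\mathbf 1$. By (3.1), we can follow transitions $v_0,v_1,\dots$ so that $z_0$ always equals the accumulated cost plus an element of $\widehat V(v_m)$.

Suppose that $v_0,\dots,v_m\in\Omega$. Every element of $\widehat V(v_m)$ is at least $V(v_m)-\delta\mathbf 1$, so this initial part has $D^z\le2\delta\mathbf 1$. Proposition 4.1 then gives $\|D\|\le\lambda\delta$. By (4.1),

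$$
\|\pi(v_m)-w\|\le2\delta+\lambda\delta+b/800<1/100.
$$

In particular, at $v_m$ we have $\|\pi\|\le0.08$ and $x_1\ge-0.08$. If also $x_1<\frac18+\frac b{16}$, then $v_{m+1}\in\Omega$, because $\epsilon\le1/64$. The sequence of transitions is finite and cannot end in $\Omega$. It therefore reaches $x_1\ge\frac18+\frac b{16}$ before leaving $\Omega$. We stop it there, which proves 1 and 2.

Between two nodes of this path, $\pi_1=t-x_1$ changes by at most $2\lambda\delta+b/800\le b/16$. Since $t$ increases, 3 follows. ∎

### 4.3. Node potentials

**Proposition 4.3.** *There are a constant $C_1=C_1(n,p)$ and sets $X_0,\dots,X_k\subset\mathbf R^d$ with the following properties.*

1. *$X_j$ is a union of at most $n_j$ translates of $\{0\}\times h\mathbf Z^p$, where $\frac1k\sum_{j=1}^kn_j\le128\,\epsilon N$.*
2. *For every input and every $s\in[\frac1{32},\frac1{16}]^d$, there are points $y_j\in X_j$ with*
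$$\|y_0-s\|+\sum_{j=1}^k\|y_j-y_{j-1}-a_j\|\le C_1\delta.$$

*Proof.* For $0\le j\le k$, the interval $[jb-\frac b{16},jb+\frac b{16}]$ contains at least $b/(16\epsilon)$ disjoint half-open intervals of length $\epsilon$. Choose one of them, $[c_j,c_j+\epsilon)$, containing the coordinate $x_1$ of the fewest nodes of $\Omega$. Let $G_j$ be the set of these nodes, and put $n_j=|G_j|$. Then $\sum_jn_j\le16\epsilon N/b$, which is the bound in 1.

A *piece of index $j$* consists of a value of $a_j$ and a path from $G_{j-1}$ to $G_j$, for some input with that value, whose nodes all satisfy

$$
(j-1)b-\tfrac b8\le x_1\le jb+\tfrac b8.
$$

The data within $\epsilon$ of these nodes depend on $a_j$ alone. So the path, with its costs, exists for *every* input with this value of $a_j$. If it leads from $v$ to $v'$ with cost $\ell$, its defect is

$$
D=(\pi(v')-\pi(v),\ell)-a_j.
$$

A *chain* is a concatenation of pieces with consecutive indices. Every chain is a path for a single input, even if its pieces were found for different inputs.

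Define the invertible linear map

$$
\Lambda D=(D^z_1+\kappa D^\pi_1,\ \dots,\ D^z_1+\kappa D^\pi_n,\ D^z).
$$

By Proposition 4.1, every chain has $\Lambda D\ge-2\delta\mathbf 1$. For $v\in G_j$, let $\varphi(v)$ be the componentwise infimum of $\Lambda D$ over all chains ending at $v$, the empty chain included. Then $\varphi(v)\in[-2\delta,0]^d$. Appending a piece to a chain gives a chain, so every piece from $v$ to $v'$ satisfies

$$
R:=\Lambda D+\varphi(v)-\varphi(v')\ \ge\ 0.\tag{4.3}
$$

Put

$$
m(v)=(\pi(v),0)-\Lambda^{-1}\varphi(v),\qquad X_j=m(G_j)+\{0\}\times h\mathbf Z^p.
$$

These sets do not depend on the input, and 1 holds.

To prove 2, take the path of Proposition 4.2 with $w=s^\pi$. Let $u_j$ be its first node with $x_1\ge c_j$. Steps have length at most $\epsilon$, so $u_j\in G_j$. By property 3, the part from $u_{j-1}$ to $u_j$ is a piece. Denote its cost by $\ell_j$ and its vector (4.3) by $R_j$.

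The potentials telescope, and the defect from $u_0$ to $u_k$ has norm at most $2\lambda\delta$. Hence $\|\sum_jR_j\|\le C\delta$. Since every $R_j$ is nonnegative, we get

$$
\sum_j\|R_j\|\le C\delta.
$$

Choose $\ell_0\in h\mathbf Z^p$ within $h$ of $s^z$, and put

$$
y_j=m(u_j)+(0,\ell_0+\dots+\ell_j)\in X_j.
$$

Then $y_j-y_{j-1}-a_j=\Lambda^{-1}R_j$. Finally, $A$ vanishes at the first coordinates of both $v_0$ and $u_0$, so $\|\pi(u_0)-s^\pi\|\le(\lambda+2)\delta$. As $h\le\delta$, this gives $\|y_0-s\|\le C\delta$. ∎

## 5. Sets that follow every input

We now bound the size of sets with property 2 above. The points $y_j$ may depend on the whole input, including its future. Independent increments would not suffice, because they stay in thin tubes around which the sets could concentrate. We therefore use an input that is random at every scale.

All random variables below take finitely many values. We write $H$ for Shannon entropy, with natural logarithms, and use its standard properties [6]. For $y\in\mathbf R^d$ and $\sigma>0$, put $[y]_\sigma=\lfloor y/\sigma\rfloor\in\mathbf Z^d$.

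**Lemma 5.1.** *If $Y$ and $Y'$ are random vectors in $\mathbf R^d$ and $Y'$ is a function of $Z$, then*

$$
H([Y]_\sigma\mid Z)\le d\big(3+\log(1+\mathbf E\|Y-Y'\|/\sigma)\big).
$$

*Proof.* Put $W=[Y]_\sigma-[Y']_\sigma$ and $\mu=1+\mathbf E\|Y-Y'\|/\sigma$. The left side is at most $H(W)$, and $\mathbf E|W_i|\le\mu$ for each $i$. Gibbs' inequality with the weights $e^{-|w|/\mu}$, $w\in\mathbf Z$, gives

$$
H(W_i)\le1+\log(1+2\mu)\le3+\log\mu.
$$

Sum over $i$. ∎

**Proposition 5.2.** *Let $k$ and $Q$ be powers of two, let $\nu$ and $P$ be positive integers with $Q^\nu\ge k$, and let $r>0$ and $s_*\in\mathbf R^d$. Let $X_0,\dots,X_k\subset\mathbf R^d$. Suppose that, for every $s\in s_*+kr\{0,\dots,P-1\}^d$ and all $a_1,\dots,a_k$ with $\|a_j\|\le\nu Qr$, there are $y_j\in X_j$ with*

$$
\|y_0-s\|+\sum_{j=1}^k\|y_j-y_{j-1}-a_j\|\le kr.
$$

*Let $K_j$ be the number of half-open cubes of the grid $s_*+r\mathbf Z^d$ that meet $X_j$. Then*

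$$
\frac1k\sum_{j=1}^kK_j\ge e^{-C\nu}(Pk)^d.
$$

*Proof.* We may take $r=1$ and $s_*=0$. Put $\sigma_l=\min\{Q^l,k\}$ and $Q_l=\sigma_{l+1}/\sigma_l$.

*The random input.* For $0\le l<\nu$ and $1\le i\le k/\sigma_l$, let $\xi^l_i$ be uniform on $\sigma_l\{0,\dots,Q_l-1\}^d$, and put $\xi^l_0=0$. Let $s$ be uniform on $k\{0,\dots,P-1\}^d$. All these variables are independent. Let $j\mapsto S^l_j$ be the piecewise linear interpolation of the values $S^l_{i\sigma_l}=\xi^l_i$, and put

$$
S_j=s+\sum_{l<\nu}S^l_j,\qquad a_j=S_j-S_{j-1}.
$$

Then $\|a_j\|\le\nu Q$ and $\|\sum_{l'<l}S^{l'}_j\|\le\sigma_l$. Choose the points $y_j$ as functions of these variables, and put $e_j=y_j-S_j$. By assumption,

$$
\|e_0\|+\sum_j\|e_j-e_{j-1}\|\le k.\tag{5.1}
$$

*The coarsest scale.* We have $\|s-k[y_j]_k\|\le3k$. Lemma 5.1 gives $H(s\mid[y_j]_k)\le C$, and hence

$$
H([y_j]_k)\ge d\log P-C.\tag{5.2}
$$

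*One intermediate scale.* Fix $l<\nu$, and write $\sigma=\sigma_l$, $\sigma'=\sigma_{l+1}$, $m=k/\sigma$ and $\xi_i=\xi^l_i$. For $1\le i\le m$, let $I_i$ be the set of integers in $((i-1)\sigma,i\sigma]$, and put

$$
\theta_i=\frac1\sigma\,\mathbf E\sum_{j\in I_i}\|e_j-e_{j-1}\|.
$$

By (5.1), $\sum_i\theta_i\le m$.

Put $E_i=[e_{i\sigma}]_\sigma$ and $E=(E_0,\dots,E_{m-1})$. Lemma 5.1 gives $H(E_0)\le Cm$ and $H(E_i\mid E_{i-1})\le C(1+\theta_i)$. Thus $H(E)\le Cm$.

Let $F$ consist of $s$ and of the variables $\xi^{l'}_i$ with $l'>l$. Put $Z_i=(F,E,\xi_1,\dots,\xi_{i-1})$. Since $F$ is independent of the $\xi_i$, the chain rule gives

$$
\sum_{i=1}^mH(\xi_i\mid Z_i)=H(\xi_1,\dots,\xi_m\mid F,E)\ge m\,(d\log Q_l-C).\tag{5.3}
$$

For $j\in I_i$, put $\beta_j=j/\sigma-(i-1)\in(0,1]$ and

$$
z_j=s+\sum_{l'>l}S^{l'}_j+(1-\beta_j)\xi_{i-1}+\sigma E_{i-1}.
$$

This is a function of $Z_i$. Moreover,

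$$
y_j-z_j-\beta_j\xi_i=\sum_{l'<l}S^{l'}_j+(e_j-\sigma E_{i-1}),
$$

and the expected norm of the right side is at most $\sigma(2+\theta_i)$. We apply Lemma 5.1 twice. First we compare $y_j$ with $z_j$, and then $\xi_i$ with $(\sigma[y_j]_\sigma-z_j)/\beta_j$. This gives

$$
H([y_j]_{\sigma'}\mid Z_i)\le C(1+\theta_i),\qquad
H(\xi_i\mid Z_i,[y_j]_\sigma)\le C(1+\theta_i)+d\log(1/\beta_j).
$$

The two grids are nested, so the chain rule yields

$$
\begin{aligned}
H(\xi_i\mid Z_i)&\le H([y_j]_{\sigma'}\mid Z_i)+H([y_j]_\sigma\mid[y_j]_{\sigma'})+H(\xi_i\mid Z_i,[y_j]_\sigma)\\
&\le H([y_j]_\sigma)-H([y_j]_{\sigma'})+C(1+\theta_i)+d\log(1/\beta_j).
\end{aligned}
$$

The mean of $\log(1/\beta_j)$ over $I_i$ is at most $1$. Averaging over $j$ and using (5.3), we obtain

$$
\frac1k\sum_{j=1}^k\big(H([y_j]_{\sigma_l})-H([y_j]_{\sigma_{l+1}})\big)\ge d\log Q_l-C.\tag{5.4}
$$

*All scales.* Add (5.2) and the inequalities (5.4). Since $\prod_lQ_l=k$, the mean of $H([y_j]_1)$ is at least $d\log(Pk)-C\nu$. Finally, $H([y_j]_1)\le\log K_j$, and the logarithm is concave. ∎

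## 6. The lower bound

**Theorem 6.1.** *Let $0<\epsilon,\delta\le c$ and $0\le h\le\delta$, and put $\rho=\delta\max\{\epsilon,\delta\}$. Every local scheme with reach $\epsilon$, cost mesh $h$, and accuracy $\delta$ on $\mathcal P_0$ satisfies*

$$
N\ge e^{-C\sqrt{\log(1/\delta)}}\;\epsilon^{-1}\rho^{-n}\max\{1,h/\rho\}^p.
$$

*If $\delta\le\epsilon^{1+\eta}$ for some $\eta>0$, the first factor can be replaced by a positive constant depending only on $n$, $p$ and $\eta$.*

*Proof.* Let $Q$ be a power of two and $\nu$ a positive integer with $Q^\nu\ge1/\delta$; both are chosen below. Put

$$
b_0=\max\{8\epsilon,\ C_2\nu Q\delta\},\qquad C_2=\max\{40\lambda,800C_1\},
$$

and suppose that $b_0\le1/8$. Let $k$ be the power of two for which $b=1/(8k)$ lies in $[b_0,2b_0)$. Then (4.1) holds and $k\le Q^\nu$.

Put $r=C_1\delta/k=8C_1b\delta$. Then $\nu Qr\le b^2/100$, so every sequence considered in Proposition 5.2 is an input. Take the sets of Proposition 4.3. The points $y_j$ provided there lie in $[-1,1]^d$, so we may intersect the sets with this cube.

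Apply Proposition 5.2 with $s_*=\frac1{32}\mathbf 1$ and $P=\lfloor1/(32kr)\rfloor+1$. Within $[-1,1]^d$, a translate of $\{0\}\times h\mathbf Z^p$ meets at most $(4/\max\{r,h\})^p$ grid cubes. Therefore

$$
128\,\epsilon N\,\big(4/\max\{r,h\}\big)^p\ge e^{-C\nu}(32r)^{-d},
$$

that is,

$$
N\ge c\,e^{-C\nu}\,\epsilon^{-1}r^{-n}\max\{1,h/r\}^p.\tag{6.1}
$$

For the first statement, take $\nu=\lceil\sqrt{\log_2(1/\delta)}\,\rceil$ and $Q=2^\nu$. Then $b_0\le1/8$ for small $\epsilon$ and $\delta$, and $r\le C\nu2^\nu\rho$. The claim follows from (6.1).

For the second, put $\gamma=\eta/(2+2\eta)$, so that $\delta/\epsilon\le\delta^{2\gamma}$. Take $\nu=\lceil1/\gamma\rceil$, and let $Q$ be the least power of two with $Q\ge\delta^{-\gamma}$. If $\delta$ is below a threshold depending on $n$, $p$ and $\eta$, then $b_0=8\epsilon$ and $r\le C\rho$, and (6.1) applies. Above that threshold, the first statement suffices. ∎

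## 7. A matching numerical scheme

### 7.1. A recursion with carries

Fix a time step $\tau$, an integer $J$ with $J\tau\le1$, a fine mesh $r>0$, and an integer $q\ge1$. Let $\Gamma^*(\xi)\subset\mathbf R^d$ be the set of increments of state and cost that controls can produce in time $\tau$ from the state $\xi$. Let $\Gamma(\xi)$ be a bounded set within Hausdorff distance $\omega$ of $\Gamma^*(\xi)$.

A *label* is a triple $(j,\xi,\zeta)$ with $0\le j\le J$, $\xi\in r\mathbf Z^n$ and $\zeta\in r\{0,\dots,q-1\}^p$. The vector $\zeta$ is the part of the cost not yet charged. For $j<J$, each $(\Delta x,\Delta z)\in\Gamma(\xi)$ gives a transition to $(j+1,\xi',\zeta')$ with cost $\ell\in qr\mathbf Z^p$, determined by

$$
\xi'=\xi+r\lfloor\Delta x/r\rfloor,\qquad \ell+\zeta'=\zeta+r\lfloor\Delta z/r\rfloor.\tag{7.1}
$$

Labels with $j=J$ have the value $\{0\}$. The other values are given by (3.1).

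**Proposition 7.1.** *For every problem in $\mathcal P$, every label $(j,\xi,\zeta)$, and every $(t,x)\in[0,1]\times\mathbf R^n$,*

$$
e\big(\widehat V(j,\xi,\zeta),V(t,x)\big)\le C\Big(\frac{r+\omega}\tau+qr+(1-J\tau)+|t-j\tau|+\|x-\xi\|\Big).
$$

*Proof.* Up to an error $r+\omega$, the rounded increment in (7.1) is produced by some control on one step, and every control on one step produces such a rounded increment. Proceeding step by step, we can thus match each sequence of transitions with a control from $(j\tau,\xi)$, and conversely.

In both cases, the distance $\varrho_i$ between the two states after $i$ steps satisfies $\varrho_{i+1}\le e^{2\tau}\varrho_i+r+\omega$. Hence $\varrho_i\le C(r+\omega)/\tau$. On one step, the true and the rounded cost differ by at most $C\tau\varrho_i+r+\omega$. The carries telescope and contribute at most $qr$. The rest of the horizon contributes at most $2(1-J\tau)$.

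This bounds the Hausdorff distance between the set of total costs from the label and $Y(j\tau,\xi)$. By Gronwall's inequality, $Y$ is $C$-Lipschitz in $(t,x)$ for the Hausdorff distance. Taking Pareto optimal elements does not change the sums with $\mathbf R^p_+$. ∎

**Theorem 7.2.** *Let $0\le h\le\delta\le\epsilon\le1/10$ with $\delta>0$, and put $\rho=\epsilon\delta$. There is a local scheme with reach $\epsilon$, cost mesh $h$, and accuracy $C\delta$ on $\mathcal P$, for which*

$$
N\le C\,\epsilon^{-1}\rho^{-n}\max\{1,h/\rho\}^p.
$$

*Proof.* Take $\tau=1/J\in[\epsilon/8,\epsilon/4]$ and $\Gamma=\Gamma^*$. The set $\Gamma^*(\xi)$ depends only on the data within $2\tau$ of $\xi$.

If $h\ge\rho$, take $q=\lceil h/\rho\rceil$ and $r=h/q$. Otherwise, take $q=1$ and $r\in[\rho/2,\rho]$, a multiple of $h$ if $h>0$. Place the $q^p$ labels with given $j$ and $\xi$ at distinct points of $\{j\tau\}\times(\xi+[0,r)^n)$.

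The reach is at most $2\tau+2r\le\epsilon$, and $N\le C\tau^{-1}r^{-n}q^p$. Proposition 7.1 gives the accuracy. ∎

### 7.2. The optimal order on a lattice

A *lattice scheme* of mesh $h$ is a local scheme with cost mesh $h$ whose nodes are all the points of $h\mathbf Z^{n+1}$ with $0\le t\le1$. This is the setting of [8].

**Corollary 7.3.** *Let $0<h\le c$, and put $\Theta=e^{-C\sqrt{\log(1/h)}}$.*

1. *Every lattice scheme with reach $\epsilon$ and accuracy $\delta$ on $\mathcal P_0$ satisfies*
$$\max\{\epsilon,\delta\}\ge\Theta\,h^{(d+1)/(2d+1)}.$$
*There is a lattice scheme whose reach and accuracy on $\mathcal P$ are at most $Ch^{(d+1)/(2d+1)}$.*
2. *If all transitions have the same duration $\tau$, and $\epsilon\le K\tau$ with $K\ge1$, then*
$$\max\{\epsilon,\delta\}\ge\Theta\,K^{-1/(2d)}h^{1/2}.$$
*There is such a scheme, with $K=4$, whose reach and accuracy on $\mathcal P$ are at most $Ch^{1/2}$.*

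*Proof.* Put $\Delta=\max\{\epsilon,\delta\}$. Then $\Delta\ge h$, and we may assume that $\Delta$ is small.

For the lower bound in 1, apply Theorem 6.1 with reach and accuracy $\Delta$. Since $N\le Ch^{-(n+1)}$, we get

$$
Ch^{-(n+1)}\ge\Theta\,\Delta^{-2d-1}h^p.
$$

For the lower bound in 2, keep only the nodes whose times are multiples of $\tau$. They form a local scheme with reach $\epsilon$, accuracy $\Delta$, and $N\le C\tau^{-1}h^{-n}$. Theorem 6.1 gives

$$
C\tau^{-1}h^{-n}\ge\Theta\,\epsilon^{-1}\Delta^{-2d}h^p.
$$

Both lower bounds follow, after enlarging the constant in $\Theta$.

For the upper bounds, put $x=h\lfloor\xi/h\rfloor$ and use the Euler increments of [8],

$$
\Gamma(\xi)=\tau\operatorname{co}\{(f(x,u),L(x,u)):u\in U\}.
$$

These are exactly the increments produced by controls when the state is frozen at $x$: every average lies in the convex hull, and every convex combination comes from a piecewise constant control. So we may take $\omega=C\tau(\tau+h)$.

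For 1, take

$$
q=\lceil h^{-1/(2d+1)}\rceil,\qquad r=h/q,\qquad \tau=q^dh,\qquad J=\lfloor1/\tau\rfloor-1.
$$

The pair $(\xi-x,\zeta)$ has $q^d$ possible values; number them $i=0,\dots,q^d-1$. Place the label $(j,\xi,\zeta)$ at the lattice point $(j\tau+ih,x)$. This is a bijection onto the lattice points with $0\le t<(J+1)\tau$. Declare all nodes with $t\ge J\tau$ terminal, with value $\{0\}$; their error is at most $4\tau$.

Each transition increases time by an amount in $[h,2\tau)$ and moves the state by at most $4\tau$. By Proposition 7.1, the accuracy is

$$
C(\tau+r/\tau)=C\big(q^dh+q^{-(d+1)}\big)\le Ch^{(d+1)/(2d+1)}.
$$

For 2, take $q=1$, $r=h$ and $\tau=h\lceil h^{-1/2}\rceil$. Use (7.1) from every lattice time $t\le1-\tau$, and give the later nodes the value $\{0\}$. Proposition 7.1, applied after a shift of the time origin, gives the accuracy $C(\tau+h/\tau)\le Ch^{1/2}$. ∎

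**Remark 7.1.** The scheme in part 1 has the same nodes and cost lattice as that of [8], and evaluates the data at the same points. It gains by using the $\tau/h$ lattice times within one step to store further digits of the state and of the cost. By the lower bound, no other use of these nodes by a local scheme gives a better order for $\max\{\epsilon,\delta\}$.

## 8. An example with unrestricted rounding

Theorem 6.1 assumes locality, and its difficult problem depends on the scheme. For recursions that change only the costs, a single biobjective problem gives a square-root barrier without any locality assumption.

Take $n=1$, $p=2$, $U=[0,1]$, $f=0$ and

$$
L(x,u)=(u,-(1+x)u)\qquad(0\le x\le1),
$$

extended constantly in $x$ outside this interval. Let $0=t_0<\dots<t_J=1$ have gaps at most $\epsilon$. Let $S_j(x)\subset h\mathbf Z^2$ be arbitrary nonempty finite sets, which may be chosen with knowledge of $V$. Define

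$$
\widehat V(t_J,x)=\{0\},\qquad \widehat V(t_j,x)=\mathcal E\big(S_j(x)+\widehat V(t_{j+1},x)\big).
$$

**Proposition 8.1.** *Suppose that $0<h\le\epsilon$ and $\delta+\epsilon\le1/64$. If $e(\widehat V(t_j,x),V(t_j,x))\le\delta$ for all $j$ and all $x\in h\mathbf Z\cap[0,1]$, then*

$$
\delta(\delta+\epsilon)\ge h/2048.
$$

*Proof.* Put $\mu=8(\delta+\epsilon)$, so that $8h\le\mu\le1/8$. Choose $x\in h\mathbf Z$ with $h/(16\mu)\le x\le h/(8\mu)$. For $w\in[0,3]$, let

$$
m_j(w)=\min\{wz_1+z_2:z\in S_j(x)\}.
$$

The accuracy assumption gives

$$
\Big|\sum_{i=j}^{J-1}m_i(w)-(1-t_j)\min\{0,w-1-x\}\Big|\le4\delta.\tag{8.1}
$$

Subtracting consecutive inequalities, we find $|m_j|\le\mu$ on $[0,3]$. As $m_j$ is concave, its slopes on $(1,2)$ lie in $[-2\mu,2\mu]$.

Suppose that $m_j$ has a corner at $w\in(1,2)$. Then two points of $S_j(x)$ differ by a vector $(z_1,z_2)$ with $0<z_1\le4\mu$ and $wz_1+z_2=0$. The number $(w-1)z_1=-(z_1+z_2)$ is a positive multiple of $h$. Hence $w-1\ge h/(4\mu)\ge2x$.

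Every $m_j$ is therefore affine on $[1,1+2x]$. The second difference of $\min\{0,w-1-x\}$ at the points $1$, $1+x$, $1+2x$ equals $-x$. By (8.1) with $j=0$, we obtain $x\le16\delta$, and so $h\le256\mu\delta$. ∎

**Remark 8.1.** The second objective is essential here. When $p=1$ and $f=0$, charging the successive differences of $h\lfloor V(t_j,x)/h\rfloor$ gives an error below $h$ for every $\epsilon$.

## 9. Conclusion

For $\delta\le\epsilon$, we have determined the number of nodes that a local scheme needs, up to a factor $e^{C\sqrt{\log(1/\delta)}}$. When $\delta\le\epsilon^{1+\eta}$, it is determined up to constants. With a fixed time step comparable to the reach, the coupling $h=\tau^2$ used in [8] gives the best order for every local rounding rule. With variable steps, the order improves to $(n+p+1)/(2n+2p+1)$ and no further.

Theorem 6.1 is a worst-case statement for deterministic rules on a Lipschitz class. It does not cover interpolation between nodes, nodes chosen from the problem data, or random rules that are only required to succeed on each problem with high probability. We also do not know whether the subpolynomial factor can be removed when $\delta$ and $\epsilon$ are comparable, or whether the bound is attained when $\epsilon$ is much smaller than $\delta$.
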